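# An Alternative Theorem for Variational Inequalities in Banach Spaces with Applications to Bregman $f$-Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed variational inequality defined by a demicontinuous operator $A$ and a proper, convex, lower semicontinuous function $f$ on a closed convex subset $C$ of an arbitrary Banach space. We show that if the problem satisfies a weak coercivity condition and has no solution, then its restriction to some weakly compact convex set has a sequence of sharp solutions converging weakly to a nonsolution. A coercive problem is therefore solvable whenever the solution sets of its restrictions, possibly empty, are weakly sequentially closed. This extends the existence theorem of Pang, Naraghirad, and Wen. We also prove that a continuous convex function $g$ has the Kadec–Klee property if and only if $x\in\operatorname{Proj}_C^{f,g}(-Ax)$ is solvable for every nonempty weakly compact convex $C$, every $f$ as above that is finite on $C$, and every demicontinuous quasimonotone $A$.

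## 1. Introduction

Existence theorems for variational inequalities in infinite dimensions usually rest on compactness or on some form of monotonicity. Throughout, $E$ is a real Banach space with dual $E^*$ and pairing $\langle x,x^*\rangle$, and $C\subset E$ is nonempty, closed, and convex. We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Unqualified topological terms refer to the norm. An operator $A:C\to E^*$ is called

(i) *demicontinuous* if it is norm-to-weak\* continuous;

(ii) *quasimonotone* if $\min\{\langle y-x,Ax\rangle,\langle x-y,Ay\rangle\}\le0$ for all $x,y\in C$;

(iii) *Brezis pseudomonotone* if $x_n\rightharpoonup x$ in $C$ and $\limsup\langle x_n-x,Ax_n\rangle\le0$ imply $\langle x-y,Ax\rangle\le\liminf\langle x_n-y,Ax_n\rangle$ for all $y\in C$.

Let $f:E\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous, and finite somewhere on $C$. We seek $x\in C\cap\operatorname{dom}f$ with
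$$\Phi(x,y):=\langle y-x,Ax\rangle+f(y)-f(x)\ge0,\quad\forall y\in C.\tag{1}$$

For a continuous convex $g:E\to\mathbb R$, the *Bregman $f$-projection* of Pang, Naraghirad, and Wen [1] can be written as
$$\operatorname{Proj}_C^{f,g}(x^*)=\operatorname*{argmin}_{y\in C}\,\{g(y)+f(y)-\langle y,x^*\rangle\}.$$
If $g$ is Gâteaux differentiable, put $D_g(y,x)=g(y)-g(x)-\langle y-x,\nabla g(x)\rangle$. Problem (1) is then the optimality condition for $x\in\operatorname{Proj}_C^{f,g}(\nabla g(x)-Ax)$.

Extending a result of Wu and Huang [2], Theorem 13 of [1] solves (1) under the following assumptions. The space $E$ is reflexive and $A$ is continuous. The function $g$ is Gâteaux differentiable, strongly coercive, and bounded and uniformly convex on bounded sets. Finally, for some $y_0\in C$, the set
$$\{x\in C:\Phi(x,y_0)+D_g(y_0,x)\ge0\}\tag{2}$$
is compact.

Three lines of earlier work are closest to ours. The first uses norm compactness, as in [1, 2] and in Fan's theorems [3, 4] applied in the norm topology. The second leads from monotone operators [5] to Brezis pseudomonotone operators [6] and the closedness condition of Brezis, Nirenberg, and Stampacchia [7]; see also [8]. The third uses sign conditions, namely Karamardian pseudomonotonicity [9] and quasimonotonicity [10–12].

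Here we replace such assumptions by a condition on the solution sets of the problems obtained by restricting (1) to convex subsets. Galerkin approximations normally solve different problems. We show that, when a coercive problem has no solution, they can be chosen to solve *one and the same* restricted problem (Theorem 9). Under weak coercivity, weak closedness of the restricted solution sets therefore implies existence (Theorem 10). In particular, uniqueness for all restrictions implies existence, as in the Fredholm alternative. To our knowledge this principle is new. Under our continuity assumptions it covers all three lines (Corollary 11), and it applies beyond them (Example 14).

As an application, we determine exactly when a convex term $g$ makes coercive problems with a quasimonotone operator and an arbitrary finite convex $f$ solvable (Theorem 16). For related results, see [13], where pseudomonotonicity is assumed to persist under perturbation, and the recent surjectivity theorems in Hilbert spaces in [14].

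## 2. Properties of Convex Functions and Bifunctions

Our arguments apply in either of two settings.

**(H1)** $\Phi$ is given by (1), with $A$ demicontinuous and $f$ as above. We put $X=C\cap\operatorname{dom}f$. The value $\Phi(x,y)$ is defined for $x\in C$ and $y\in E$ whenever one of them lies in $\operatorname{dom}f$.

**(H2)** $\Phi:C\times E\to\mathbb R$ is any function such that $\Phi(x,x)=0$ and $\Phi(x,\cdot)$ is convex and continuous for $x\in C$, and $\Phi(\cdot,y)$ is upper semicontinuous on each polytope in $C$ for $y\in C$. We put $X=C$.

Setting (H2) includes (1) when $f$ is real valued on $E$ and $A$ is only weak\* continuous on polytopes. One of the two settings is assumed from now on.

*Definition 1.* For a closed convex $D\subset C$, let
$$S(D)=\{x\in D\cap X:\Phi(x,y)\ge0,\ \forall y\in D\}.$$
A point $x\in S(D)$ is a *sharp solution* on $D$ if there is $c>0$ with $\Phi(x,y)\ge c\|y-x\|$ for all $y\in D$. These points form the set $S^\sharp(D)$.

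A *test set* is a compact convex set $L\subset C$ that meets $X$. Under (H2), it is also required to be a polytope. We write
$$K(L)=\{x\in X:\Phi(x,y)>0,\ \forall y\in L\}.$$

The convex hull of two test sets, or of a test set and finitely many points of $C$, is again a test set.

Under (H1), $x_n\to x$ implies that $\{Ax_n\}$ is bounded, by the uniform boundedness principle. Hence $\Phi(\cdot,y):C\to[-\infty,+\infty)$ is upper semicontinuous for $y\in X$, and every $S(D)$ is closed. In both settings, $\Phi(\cdot,y)$ is upper semicontinuous on test sets for $y\in X$.

**Lemma 2** (see [3]). *Let $\emptyset\ne Y\subset E$, and let $G(y)\subset E$ be compact for each $y\in Y$. If $\operatorname{co}F\subset\bigcup_{y\in F}G(y)$ for every finite $F\subset Y$, then $\bigcap_{y\in Y}G(y)\neq\emptyset$.*

**Lemma 3** (see [15]). *Let $B\subset E$ be closed, and let $h:B\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous, and bounded below. If $\varepsilon>0$ and $h(z)\le\inf h+\varepsilon^2$, then some $z_\varepsilon\in B$ with $\|z_\varepsilon-z\|\le\varepsilon$ minimizes $h+\varepsilon\|\cdot-z_\varepsilon\|$ over $B$.*

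**Lemma 4** (see [16]).

(1) *A proper, convex, lower semicontinuous function on $E$ has a continuous affine minorant.*

(2) *If $h_1$ is proper and convex and $h_2:E\to\mathbb R$ is convex and continuous, then $\partial(h_1+h_2)=\partial h_1+\partial h_2$.*

(3) *Let $h_1,h_2$ be real convex functions on a convex set $Y$. If $h_1\ge0$ on $\{h_2\le0\}$ and $h_2<0$ somewhere, then $h_1+\mu h_2\ge0$ on $Y$ for some $\mu\ge0$.*

We also use the theorems of Alaoglu, Mazur, Eberlein–Šmulian, and James, and the following two facts (see [17]). The closed convex hull of a weakly compact set is weakly compact (Krein). A weakly null sequence bounded away from zero has a basic subsequence, whose coefficient functionals are uniformly bounded (Bessaga–Pełczyński).

The next lemma is a form of Fan's inequality.

**Lemma 5.** *If $Q$ is a compact convex subset of a test set and $Q\cap X\ne\emptyset$, then $S(Q)$ is nonempty and compact.*

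*Proof.* For $y\in Q\cap X$, the set $G(y)=\{x\in Q:\Phi(x,y)\ge0\}$ is compact and contained in $X$. The intersection of these sets is $S(Q)$. If $x$ is a convex combination of $y_1,\dots,y_k\in Q\cap X$, then $0=\Phi(x,x)\le\max_i\Phi(x,y_i)$. Thus Lemma 2 applies. ∎

## 3. Properties of Dominating Points

*Definition 6.* A point $z\in X$ *dominates* a test set $L$ if there is $z^*\in E^*$ with
$$\Phi(z,y)\ge\langle y-z,z^*\rangle\quad\forall y\in C,\qquad\min_{y\in L}\langle y-z,z^*\rangle>0.\tag{3}$$
We denote the set of such points by $W(L)$. An *$L$-chain* is a sequence $\{x_n\}_{n\ge1}$ such that
$$x_n\in W(L_n),\qquad L_n:=\operatorname{co}(L\cup\{x_1,\dots,x_{n-1}\}).$$

Clearly $W(L')\subset W(L)\subset K(L)$ when $L\subset L'$. Hence every $L'$-chain is then an $L$-chain, and every subsequence of an $L$-chain is an $L$-chain.

The following result is the basic step. The penalization in its proof is in the spirit of the mean value inequalities of Clarke and Ledyaev [18].

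**Theorem 7.** *If a test set $L$ contains no point of $S(C)$, then $W(L)\ne\emptyset$.*

*Proof.* For each $u\in L$ there is $y\in X$ with $\Phi(u,y)<0$; if $u\notin X$, any $y\in X$ will do. By upper semicontinuity and compactness, there is a finite set $F\subset X$ with $\min_{y\in F}\Phi(u,y)<0$ for all $u\in L$.

Put $P=\operatorname{co}(L\cup F)$ and $d=\operatorname{dist}(\cdot,L)$. The set $S(P)$ is nonempty, compact, and disjoint from $L$. Fix $t$ with $0<t<\min_{S(P)}d$. By Lemma 5 we can choose
$$z\in S(\{y\in P:d(y)\le t\}).$$
Then $z\notin S(P)$. Since $d-t<0$ on $L\cap X$, Lemma 4(3), applied on $P\cap X$, gives $\mu\ge0$ such that
$$G(y):=\Phi(z,y)+\mu(d(y)-t)\ge0,\quad\forall y\in P.\tag{4}$$
We have $\mu>0$ because $z\notin S(P)$. Taking $y=z$ gives $d(z)=t$ and $G(z)=0$.

*Case 1: (H2) holds.* As $z$ minimizes $G$ over $P$, Lemma 4(2) gives $z^*\in\partial\Phi(z,\cdot)(z)$ and $p\in\partial d(z)$ with $\langle y-z,z^*+\mu p\rangle\ge0$ for $y\in P$. For $y\in L$ we have $\langle y-z,p\rangle\le d(y)-d(z)=-t$, so $\langle y-z,z^*\rangle\ge\mu t$. Thus $z\in W(L)$.

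*Case 2: (H1) holds.* Now $f$ may have no subgradient at $z$, so we move $z$ slightly. Let $\iota_C$ be the indicator function of $C$, let $d_P=\operatorname{dist}(\cdot,P)$, and let $B$ be the closed unit ball centered at $z$. By Lemma 4(1), $G$ is bounded below on $B$.

Fix $\varepsilon\in(0,1)$. We claim that, for some positive integer $k$,
$$h:=G+\iota_C+kd_P\ge-\varepsilon^2\quad\text{on }B.$$
Otherwise there are $v_k\in B\cap C$ with $G(v_k)+kd_P(v_k)<-\varepsilon^2$ for all $k$. Then $d_P(v_k)\to0$, so a subsequence converges to some $v\in P$. Lower semicontinuity gives $G(v)\le-\varepsilon^2$, contrary to (4).

Since $h(z)=0$, Lemma 3 provides $z_\varepsilon\in X$ with $\|z_\varepsilon-z\|\le\varepsilon$ that minimizes $h+\varepsilon\|\cdot-z_\varepsilon\|$ over $B$. This point is interior to $B$, so by convexity it is a global minimizer. By Lemma 4(2), there are $\xi\in\partial(f+\iota_C)(z_\varepsilon)$, $p\in\partial d(z_\varepsilon)$, and $q\in\partial d_P(z_\varepsilon)$ with
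$$\|Az+\xi+\mu p+kq\|\le\varepsilon.$$
The functional $z^*=Az_\varepsilon+\xi$ satisfies the first condition in (3) at $z_\varepsilon$. For $y\in L\subset P$,
$$\langle y-z_\varepsilon,p\rangle\le-d(z_\varepsilon)\le\varepsilon-t,\qquad\langle y-z_\varepsilon,q\rangle\le0.$$
Consequently,
$$\langle y-z_\varepsilon,z^*\rangle\ge\mu(t-\varepsilon)-\varepsilon\|y-z_\varepsilon\|+\langle y-z_\varepsilon,Az_\varepsilon-Az\rangle.\tag{5}$$

Let $\varepsilon\to0$ along a sequence. The functionals $Az_\varepsilon-Az$ are bounded and weak\* null, so they tend to zero uniformly on the compact set $L-z$. As $z_\varepsilon\to z$, the right side of (5) tends to $\mu t>0$ uniformly in $y\in L$. Thus $z_\varepsilon\in W(L)$ for some $\varepsilon$. ∎

To pass from nets to sequences we use the device from Whitley's proof of the Eberlein–Šmulian theorem [19].

**Lemma 8.** *Suppose that $x^{**}\in E^{**}$ lies in the weak\* closure of $W(L')$ for every test set $L'$. For each test set $L$, one can choose successively the terms of an $L$-chain so that no subsequence converges weakly to a point of $E$ other than $x^{**}$. Each term may in addition be required to lie in a weak\* neighborhood of $x^{**}$ depending on the earlier choices.*

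*Proof.* Given $x_1,\dots,x_{n-1}$, let $Y_n=\operatorname{span}\{x^{**},x_1,\dots,x_{n-1}\}$. Since $Y_n$ is finite dimensional, there is a finite subset $N_n\supset N_{n-1}$ of the unit ball of $E^*$, where $N_0=\emptyset$, such that
$$\|w\|\le2\max_{u^*\in N_n}|w(u^*)|,\quad\forall w\in Y_n.$$
Choose $x_n\in W(L_n)$ in the prescribed neighborhood, with $|(x_n-x^{**})(u^*)|<1/n$ for all $u^*\in N_n$.

Let $N=\bigcup_nN_n$, and let $Y$ be the norm closure of $\bigcup_nY_n$. Then $\|w\|\le2\sup_{u^*\in N}|w(u^*)|$ on $Y$. If a subsequence converges weakly to $v\in E$, then $v-x^{**}\in Y$ by Mazur's theorem, and $v-x^{**}$ vanishes on $N$. Hence $v=x^{**}$. ∎

## 4. Applications to Variational Inequalities

We first describe how existence can fail. No coercivity is assumed at this point.

**Theorem 9.** *Let $E$ be a Banach space and assume (H1) or (H2). Then at least one of the following holds.*

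(a) *$S(C)\ne\emptyset$.*

(b) *For every test set $L$, some $L$-chain has no weakly convergent subsequence.*

(c) *There is $\bar x\in C$ with the following property. For every test set $L$ there are a weakly compact convex set $D$, with $L\subset D\subset C$, and distinct points $x_n\in S^\sharp(D)\cap K(L)$ such that*
$$x_n\rightharpoonup\bar x\quad\text{and}\quad\bar x\notin S(D).$$
*Under (H1), moreover, $\|x_n-x_m\|>r$ for $n\ne m$, where $r>0$ does not depend on $L$.*

*Proof.* Suppose that (a) and (b) fail. Fix a test set $L_0$ such that every $L_0$-chain has a weakly convergent subsequence. By Theorem 7, every $W(L)$ is nonempty. We obtain (c) in three steps.

*Step 1. We find $\bar x$.*

If all the sets $W(L)$ were unbounded, we could choose an $L_0$-chain with $\|x_n\|\ge n$, which is impossible. So one of them is bounded. Also,
$$W(\operatorname{co}(L\cup L'))\subset W(L)\cap W(L').$$
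By Alaoglu's theorem, some $x^{**}\in E^{**}$ lies in the weak\* closure of every $W(L)$. The $L_0$-chain given by Lemma 8 has a weakly convergent subsequence. Hence $x^{**}$ is a point $\bar x$ of $C$.

Since $\bar x\notin S(C)$, there is $\bar y\in X$ with $\Phi(\bar x,\bar y)<0$. Under (H1), upper semicontinuity also gives $r>0$ such that
$$\Phi(x,\bar y)<0\quad\text{whenever }x\in C,\ \|x-\bar x\|\le r.\tag{6}$$

*Step 2. We construct the sequence.*

Let $L$ be a test set. Enlarging $L$ only strengthens the conclusion, so we may assume that it contains $L_0$, $\bar x$, and $\bar y$. We build an $L$-chain by Lemma 8.

Once $x_n\in W(L_n)$ is chosen, take $x_n^*$ as in (3) and put
$$\delta_n=\tfrac12\min_{y\in L_n}\langle y-x_n,x_n^*\rangle>0,\qquad U_n=\{y\in E:\langle y-x_n,x_n^*\rangle>\delta_n\}.$$
Since $\bar x\in L$, the set $U_n$ is a weakly open neighborhood of $\bar x$.

Under (H1) we shrink $U_n$ further. As $\Phi(x_n,\bar y)>0$, (6) gives $\|x_n-\bar x\|>r$. We remove from $U_n$ the closed ball of radius $r$ about $x_n$, and what remains is still a weakly open neighborhood of $\bar x$.

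We require $x_m\in U_1\cap\dots\cap U_{m-1}$ at each stage $m$. This gives the separation asserted under (H1). In both settings it gives
$$\langle y-x_n,x_n^*\rangle\ge\delta_n,\quad\forall y\in L\cup\{x_m:m\ne n\},\tag{7}$$
because $L$ and the earlier terms lie in $L_n$, while the later terms lie in $U_n$. In particular, the terms are distinct. They belong to $W(L)\subset K(L)$.

Every subsequence is an $L_0$-chain, so it has a further subsequence that converges weakly, necessarily to $\bar x$. Thus $x_n\rightharpoonup\bar x$.

*Step 3. All terms solve the same problem.*

By Krein's theorem, $D=\overline{\operatorname{co}}(L\cup\{x_n:n\ge1\})$ is weakly compact. Let $R>0$ be its diameter and fix $n$. The continuous convex function
$$y\mapsto\frac{\delta_n}{R}\|y-x_n\|-\langle y-x_n,x_n^*\rangle$$
vanishes at $x_n$. By (7), it is nonpositive on $L$ and at all the other terms. It is therefore nonpositive on $D$. By (3),
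$$\Phi(x_n,y)\ge\frac{\delta_n}{R}\|y-x_n\|,\quad\forall y\in D.$$
Hence $x_n\in S^\sharp(D)$. Finally, $\bar x\notin S(D)$ because $\bar y\in D$. ∎

Our main existence theorem follows.

**Theorem 10.** *Let $E$ be a Banach space and assume (H1) or (H2). Suppose that some test set $L$ satisfies the following conditions.*

(i) *Every $L$-chain has a weakly convergent subsequence. This holds, in particular, if $K(L)$ is relatively weakly compact.*

(ii) *For each weakly compact convex $D$ with $L\subset D\subset C$, every weak limit of a sequence of distinct points of $S^\sharp(D)\cap K(L)$ belongs to $S(D)$.*

*Then $S(C)\ne\emptyset$. Under (H1), condition (ii) is needed only for sequences with $\inf_{n\ne m}\|x_n-x_m\|>0$.*

*Proof.* Conditions (i) and (ii) exclude alternatives (b) and (c) of Theorem 9, respectively. ∎

**Corollary 11.** *Assume (H1) or (H2), and let $K(L)$ be relatively weakly compact for some test set $L$. Let $D$ range over the weakly compact convex sets with $L\subset D\subset C$. Each of the following conditions implies $S(C)\ne\emptyset$.*

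(1) *Every $S(D)$ is weakly sequentially closed.*

(2) *(H1) holds, and for each $D$ either $S(D)$ is convex or $S^\sharp(D)\cap K(L)$ is relatively compact.*

(3) *Every $S^\sharp(D)$ is finite. This is so if $\Phi$ is quasimonotone, that is, $\min\{\Phi(x,y),\Phi(y,x)\}\le0$ for $x,y\in X$.*

(4) *(H1) holds, and $K(L)$ carries a totally bounded pseudometric $\rho$ such that $\min\{\Phi(x,y),\Phi(y,x)\}\le0$ whenever $x,y\in K(L)$ and $\rho(x,y)<\|x-y\|$.*

(5) *If $x_n,y\in X$, $x_n\rightharpoonup x$, and $\Phi(x_n,w)\ge0$ for all $n$ and all $w\in[x,y]$, then $\Phi(x,y)\ge0$.*

*The sets in (1)–(3) are allowed to be empty.*

*Proof.* We check condition (ii) of Theorem 10. Under (1) it is immediate.

Under (2), a convex $S(D)$ is weakly closed because it is closed, while a relatively compact set contains no uniformly separated sequence.

For (3) and (4), note that distinct $x,y\in S^\sharp(D)$ satisfy $\Phi(x,y)>0$ and $\Phi(y,x)>0$. Quasimonotonicity thus allows at most one sharp solution. Under (4), any $r$-separated sequence in $K(L)$ has two terms with $\rho(x,y)<r\le\|x-y\|$, and these cannot both lie in $S^\sharp(D)$.

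Finally, apply (5) to each $y\in D\cap X$, noting that $[x,y]\subset D$. ∎

Condition (4) connects compactness with quasimonotonicity. For $\rho=0$ it is quasimonotonicity on $K(L)$. If $K(L)$ is relatively compact, it holds vacuously with $\rho(x,y)=\|x-y\|$.

Condition (5) is the sequential form of the condition in [7]. It holds for (1) if $A$ is Brezis pseudomonotone and $f$ is finite on $C$. Indeed, $w=x$ gives $\limsup\langle x_n-x,Ax_n\rangle\le0$, and $w=y$ then gives $\langle x-y,Ax\rangle\le f(y)-f(x)$.

In reflexive spaces, the usual truncation argument allows a coercivity condition of the type used in [12].

**Corollary 12.** *If $E$ is reflexive, condition (i) of Theorem 10 may be replaced by the following: there is $R>0$ such that each $x\in X$ with $\|x\|>R$ admits $y\in C$ with $\|y\|<\|x\|$ and $\Phi(x,y)\le0$.*

*Proof.* Take $R'>R$ such that $C'=\{x\in C:\|x\|\le R'\}$ contains $L$. Theorem 10, applied on $C'$, gives $x\in S(C')$. There is $y\in C$ with $\|y\|<R'$ and $\Phi(x,y)\le0$; if $\|x\|<R'$, take $y=x$. If $\Phi(x,w)<0$ for some $w\in C$, then $\Phi(x,\cdot)$ is negative at $y+\theta(w-y)\in C'$ for small $\theta>0$. This is a contradiction. ∎

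**Corollary 13.** *Let $C$ be weakly compact and let $T:C\to C$ be continuous. Suppose that $\{x\in D:\|x-Tx\|=\operatorname{dist}(Tx,D)\}$ is weakly sequentially closed for every nonempty closed convex $D\subset C$. Then $T$ has a fixed point.*

*Proof.* The function $\Phi(x,y)=\|y-Tx\|-\|x-Tx\|$ satisfies (H2). Corollary 11(1) gives $x\in S(C)$, and $\Phi(x,Tx)\ge0$ means that $Tx=x$. ∎

The next example separates our criterion from the earlier ones.

*Example 14.* Let $C$ be the closed unit ball of $\ell^2$, with unit vectors $e_n$. Let $f=0$ and $Ax=(1-2\|x\|^2)e_1$. At two distinct sharp solutions on the same set, the scalar factors must have opposite signs. So $S^\sharp(D)$ has at most two points, and Corollary 11(3) applies.

However, the set (2) contains the sphere $\{\|x\|^2=1/2\}$ for every $y_0$ and $g$, so it is never compact. The pair $0,e_1$ violates quasimonotonicity. Condition (5) of Corollary 11 fails for $x_n=e_{n+1}$, $x=0$, and $y=-e_1$, so $A$ is not Brezis pseudomonotone either.

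*Example 15.* Neither hypothesis of Theorem 10 can be omitted. We take $f=0$.

(1) Let $C$ be the closed unit ball of a nonreflexive space. Let $A$ be constantly equal to a functional that does not attain its norm. Every $S(D)$ is closed and convex, but $S(C)=\emptyset$.

(2) We use a construction of Klee [20] in the closed unit ball $C$ of $\ell^2$. The piecewise affine path $\gamma:[1,\infty)\to C$ with $\gamma(n)=e_n$ is a homeomorphism onto a closed set $\Gamma$. Extend $\gamma^{-1}$ to a continuous map $\sigma:C\to[1,\infty)$, and put $Tx=\gamma(\sigma(x)+1)$ and $A=I-T$. Since $T$ has no fixed point, $S(C)=\emptyset$. Each $S(D)$ is a closed subset of $P_D(\Gamma)$, where $P_D$ is the metric projection, so it is $\sigma$-compact. Thus compactness in Corollary 11(2) cannot even be weakened to $\sigma$-compactness.

We now turn to Bregman $f$-projections. A function $g$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $g(x_n)\to g(x)$ imply $x_n\to x$. In the next theorem, quasimonotonicity is required only of a part of the operator, and not of $\Phi$.

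**Theorem 16.** *Let $E$ be a Banach space and let $g:E\to\mathbb R$ be convex and continuous. Consider the inclusion*
$$x\in\operatorname{Proj}_C^{f,g}(-Ax).\tag{8}$$
*Statements (1)–(3) below are equivalent.*

(1) *$g$ has the Kadec–Klee property.*

(2) *Inclusion (8) has a solution whenever $C,A,f$ satisfy (H1) and the following conditions:*

- *$A=A_1+A_2$, where $A_1$ is quasimonotone and $A_2$ maps weakly compact subsets of $C$ to relatively compact sets;*
- *$f$ is finite on $C$, or $A$ is bounded on weakly compact subsets of $C$;*
- *for some test set $L$, the set $K(L)$ formed with $f+g$ in place of $f$ is relatively weakly compact.*

(3) *Inclusion (8) has a solution whenever $C$ is nonempty, weakly compact, and convex, $f\in E^*$, and $Ax=a(x)x^*$ with $x^*\in E^*$ and $a:C\to[1,2]$ Lipschitz.*

*Proof.* The implication (2)⇒(3) is clear, since the operators in (3) are continuous and quasimonotone.

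*Step 1. We prove (1)⇒(2).*

Form $\Phi$ with $f+g$ in place of $f$, so that (8) means $x\in S(C)$. By Corollary 11(2), it suffices to show that $S(D)$ is relatively compact for every weakly compact convex $D\subset C$.

Let $x_n\in S(D)$. Passing to a subsequence, we have $x_n\rightharpoonup x\in D$ and $A_2x_n\to\zeta$. Put $F=f+\langle\cdot,\zeta\rangle$ and $\eta_n=\|A_2x_n-\zeta\|\operatorname{diam}D$. For $y\in D\cap X$,
$$\langle y-x_n,A_1x_n\rangle\ge F(x_n)-F(y)+g(x_n)-g(y)-\eta_n.\tag{9}$$
Moreover, $F(x)<\infty$. This is clear if $f$ is finite on $C$. If $A(D)$ is bounded, then $\Phi(x_n,x_1)\ge0$ bounds $(f+g)(x_n)$ from above, and weak lower semicontinuity applies.

We claim that $g(x_n)\to g(x)$. If not, then by weak lower semicontinuity there are $\delta>0$ and a subsequence with
$$g(x_n)\ge g(x)+4\delta,\qquad F(x_n)\to\beta\in[F(x),+\infty].$$
After discarding finitely many terms, $\eta_n<\delta$ and $F(x)-\delta<F(x_n)<\beta+\delta$ for all $n$. Taking $y=x$ in (9), we get
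$$\langle x-x_n,A_1x_n\rangle>0,\quad\forall n.\tag{10}$$

By Mazur's theorem and the continuity of $g$, some $y\in\operatorname{co}\{x_1,\dots,x_k\}$ satisfies $g(y)<g(x)+\delta$. By convexity, $F(y)$ is finite and less than $\beta+\delta$. Hence $F(x_m)>F(y)-\delta$ for large $m$, and (9) gives $\langle y-x_m,A_1x_m\rangle>0$. So for each large $m$ there is $i\le k$ with
$$\langle x_i-x_m,A_1x_m\rangle>0.$$
On the other hand, (10) and $x_m\rightharpoonup x$ give $\langle x_m-x_i,A_1x_i\rangle>0$ for all $i\le k$ and all large $m$. This contradicts quasimonotonicity. The claim follows, and (1) yields $x_n\to x$.

*Step 2. We prove (3)⇒(1).*

Suppose that (1) fails. Then there are $v\in E$ and $u_n\rightharpoonup0$ with $\inf\|u_n\|>0$ and $g(v+u_n)\to g(v)$. Take $\zeta\in\partial g(v)$ and put
$$g_0(u)=g(v+u)-g(v)-\langle u,\zeta\rangle\ge0.$$
Passing to a subsequence, we may assume that $\{u_n\}_{n\ge1}$ is basic and $g_0(u_n)\le4^{-n}$. Extend its coefficient functionals to a bounded sequence $\{u_n^*\}$ in $E^*$.

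The set $C=v+\overline{\operatorname{co}}\{0,u_1,u_2,\dots\}$ is weakly compact. Each $y\in C$ equals $v+\sum_n\lambda_n(y)u_n$, where $\lambda_n(y)=\langle y-v,u_n^*\rangle\ge0$. Define
$$\xi=\sum_n2^{-n}u_n^*,\qquad f=\xi-\zeta+\sum_n4^{-n}u_n^*,$$
$$m(x)=\sup_n\lambda_n(x),\qquad\tau(x)=\max\{0,1-32m(x)\},\qquad Ax=-(1+\tau(x))\xi.$$
The function $m$ is Lipschitz, so these data are of the kind described in (3).

Suppose that $x$ solves (8), and write $\tau=\tau(x)$. Then $x$ minimizes over $C$ the function
$$J(y)=g_0(y-v)+\sum_n\lambda_n(y)(4^{-n}-\tau2^{-n}).$$
If $\tau=0$, the only minimizer is $v$, whereas $\tau(v)=1$. So $0<\tau\le1$. Choose $n$ with $\tau/8<2^{-n}\le\tau/4$. Then
$$J(x)\le J(v+u_n)\le2^{-n}(2\cdot2^{-n}-\tau)<-\frac{\tau^2}{16}.$$
We also have
$$J(x)\ge-m(x)\,\tau\sum_{j:\,2^{-j}<\tau}2^{-j}\ge-2\tau^2m(x).$$
Hence $m(x)>1/32$ and $\tau(x)=0$, a contradiction. Thus (3) fails. ∎

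*Remark 17.* Theorem 10 contains Theorem 13 of [1]. Indeed, $K(\{y_0\})$ lies in the set (2) because $D_g\ge0$, so Corollary 11(2) applies. (If $f(y_0)=+\infty$, the set in [1] is all of $C$, and any test set will do.) The extension has the following features.

(1) The space need not be reflexive, $A$ need only be demicontinuous, and no function $g$ is needed. The point $y_0$ may be replaced by a test set, and the bifunctions in (H2) are covered as well.

(2) Norm compactness of (2) is replaced by a weak compactness condition, together with a closedness condition that concerns only sharp solutions of restricted problems.

(3) The hypothesis of [1] is very restrictive in infinite dimensions. Let $A$ be continuous, let $f$ be real valued on $E$, and suppose that $y_0$ does not solve (1). Then $K(\{y_0\})$ is relatively open in $C$, and it is nonempty by Theorem 7. It therefore contains a homothetic copy of every bounded subset of $C$. So, for such $f$ on an infinite-dimensional ball, (2) can be compact only if $y_0$ is already a solution. Theorem 10 has no such limitation.

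For quasimonotone operators alone, [10] allows weaker continuity than (H1) or (H2), and [3, 4, 7] work in general topological vector spaces. We do not recover those features.
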